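\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[bibliography=common]{apxproof}
\renewcommand{\appendixprelim}{\section{Proofs from main text}}

\theoremstyle{plain}
\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{{\intercal}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}

\title{A Short Proof of the Self-Distillation Theorem\\
for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borup and Andersen showed that feeding the posterior of a Gaussian process
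regression back in as the prior, any number of times, amounts to a single
regression in which the noise precisions are added. We prove this with one
cancellation. A fixed function is expanded around the current mean in the
current kernel. Each distillation step subtracts a multiple of one fixed vector
from the coefficients, and when they reach zero the function is the mean. The
covariance formula is a special case of the mean formula. The proof needs no
eigenvalues, matrix inversion lemma, completion of squares or facts about
Gaussian distributions. It allows singular kernel matrices and any prior mean.
\end{abstract}

\section{Introduction and Problem Setting}
This paper concerns self-distillation for Gaussian process (GP) regression. In
the \emph{distribution-centric} scheme of \citet{BA}, a GP is fitted to the same
data repeatedly, and each posterior serves as the next prior. Their main theorem
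(Theorem~3.3 there) says that $t$ rounds with noise variances
$\gamma_0,\dots,\gamma_{t-1}$ give the same mean and covariance functions as one
round with noise variance $(1/\gamma_0+\dots+1/\gamma_{t-1})^{-1}$. Our purpose
is to give a simpler proof.

\paragraph{Following the posterior.}
The existing arguments follow the posterior as it changes. The original proof
diagonalizes the kernel matrix, solves three auxiliary recursions, and sums the
increments by partial fractions. Shorter arguments, known from Kalman filtering
and data assimilation, translate the update into precision matrices, which add,
or into likelihoods, which multiply. Their work lies in that translation and in
the translation back.

\paragraph{Following a fixed function.}
We hold one function $g$ fixed and write it as the current mean plus a linear
combination of the current kernel functions at the training inputs. A
distillation step changes the coefficients by a multiple of the residual of $g$.
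Since $g$ does not change, neither does its residual, so these changes simply add
up. No formula for an intermediate mean or kernel is needed.

Our \textbf{contributions} are the following:
\begin{itemize}
    \item We prove the full theorem, for the mean and the covariance at all
    inputs, directly from the defining recursions. The proof has one
    calculation and quotes no earlier result.
    \item The proof does not need the invertible kernel matrix or the zero prior
    mean assumed by \citet{BA}. Allowing any prior mean shortens the argument,
    because the covariance then requires no calculation of its own.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and the recursions.
Section~\ref{sec:main} contains a lemma, the theorem and an example.
Section~\ref{sec:related} compares the argument with earlier ones and credits
the idea it shares with Kalman smoothing. The two proofs are given in full in
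the appendix.

\section{Preliminaries}\label{sec:prelim}
We keep the notation of \citet{BA}; see \citet{RW} for background.

\subsection{Gaussian Process regression}
Let $\mathcal{X}$ be any set. Fix training inputs
$\bx=(x_1,\dots,x_N)^\trans\in\mathcal{X}^N$, targets $\by\in\R^N$, a prior mean
$m_0:\mathcal{X}\to\R$, and a symmetric positive semi-definite kernel $k_0$ on
$\mathcal{X}$. For a function $g$, the column vector with entries $g(x_i)$ is
written $g(\bx)$. For a kernel $k$, we write $k(x,\bx^\trans)$ for the row with
entries $k(x,x_i)$, $k(\bx,z)$ for the column with entries $k(x_i,z)$, and
$k(\bx,\bx^\trans)$ for the matrix with entries $k(x_i,x_j)$.

Given noise variances $\gamma_t>0$, distribution-centric self-distillation is
defined for $t=0,1,\dots$ by the GP regression updates
\begin{align}
    m_{t+1}(x) &= m_t(x)+k_t(x,\bx^\trans)(\bK_t+\gamma_t\bI_N)^{-1}
                  \bigl(\by-m_t(\bx)\bigr), \label{eq:mean}\\
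    k_{t+1}(x,z) &= k_t(x,z)-k_t(x,\bx^\trans)(\bK_t+\gamma_t\bI_N)^{-1}
                  k_t(\bx,z), \label{eq:cov}
\end{align}
with $\bK_t=k_t(\bx,\bx^\trans)$. We put $\bK=\bK_0$ and
$\gamma_{t-1}^-=\sum_{s=0}^{t-1}1/\gamma_s$.

These inverses exist. Indeed, if $\bK_t$ is symmetric positive semi-definite, as
$\bK_0$ is, then $\bB=\bK_t+\gamma_t\bI_N$ is positive definite and commutes with
$\bK_t$. Hence
\[
    \bK_{t+1}=\bK_t-\bK_t\bB^{-1}\bK_t
             =\bB^{-1}\bigl(\gamma_t\bK_t^2+\gamma_t^2\bK_t\bigr)\bB^{-1}
\]
is again symmetric positive semi-definite.

\section{Self-distillation for GP Regression}\label{sec:main}
We first solve the recursions, and then trace the argument on a small example.

\subsection{Distribution-centric Self-Distillation}
The following lemma describes what one step does to the expansion of a fixed
function.

\begin{lemmarep}\label{lem:step}
    Let $g:\mathcal{X}\to\R$ have residual $\br=\by-g(\bx)$. For every $t\ge0$
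    and $\ba\in\R^N$,
    \[
        g=m_t+k_t(\cdot,\bx^\trans)\,\ba
        \quad\Longrightarrow\quad
        g=m_{t+1}+k_{t+1}(\cdot,\bx^\trans)\,(\ba-\br/\gamma_t).
    \]
\end{lemmarep}
\begin{proof}
    Put $\bb=\ba-\br/\gamma_t$. At the training inputs the hypothesis reads
    $\by-m_t(\bx)=\br+\bK_t\ba$, so
    \[
        \by-m_t(\bx)-\bK_t\bb=(\bK_t+\gamma_t\bI_N)\,\br/\gamma_t .
    \]
    Substituting the definitions \eqref{eq:mean} and \eqref{eq:cov}, we
    therefore get
    \begin{align*}
        m_{t+1}+k_{t+1}(\cdot,\bx^\trans)\,\bb
        &=m_t+k_t(\cdot,\bx^\trans)
          \Bigl[\bb+(\bK_t+\gamma_t\bI_N)^{-1}
          \bigl(\by-m_t(\bx)-\bK_t\bb\bigr)\Bigr]\\
        &=m_t+k_t(\cdot,\bx^\trans)\bigl[\bb+\br/\gamma_t\bigr]=g,
    \end{align*}
    which is the claim.
\end{proof}

Over $t$ steps the coefficient vector thus drops by $\gamma_{t-1}^-\br$. The
theorem follows by choosing $g$ so that it drops to zero.

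\begin{theoremrep}\label{th:main}
    For all $t\ge1$ and $x,z\in\mathcal{X}$, the recursions \eqref{eq:mean} and
    \eqref{eq:cov} yield
    \begin{align*}
        m_t(x) &= m_0(x)+k_0(x,\bx^\trans)
                  \bigl(\bK+\bI_N/\gamma_{t-1}^-\bigr)^{-1}
                  \bigl(\by-m_0(\bx)\bigr),\\
        k_t(x,z) &= k_0(x,z)-k_0(x,\bx^\trans)
                  \bigl(\bK+\bI_N/\gamma_{t-1}^-\bigr)^{-1}k_0(\bx,z).
    \end{align*}
\end{theoremrep}
\begin{proof}
    Fix $t$, and let $g=m_0+k_0(\cdot,\bx^\trans)\,\ba$ with
    $\ba=(\bK+\bI_N/\gamma_{t-1}^-)^{-1}(\by-m_0(\bx))$. Its residual is
    $\br=\by-m_0(\bx)-\bK\ba=\ba/\gamma_{t-1}^-$. Applying Lemma~\ref{lem:step}
    to this same $g$ at steps $0,\dots,t-1$ gives
    \[
        g=m_t+k_t(\cdot,\bx^\trans)\bigl(\ba-\gamma_{t-1}^-\br\bigr)=m_t .
    \]
    This proves the first formula, for every $m_0$ and every $\by$.

    The kernels depend on neither $m_0$ nor $\by$. For fixed $z$, recursion
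    \eqref{eq:cov} says that the functions $k_0(\cdot,z),k_1(\cdot,z),\dots$
    satisfy \eqref{eq:mean} with $\by=\mathbf{0}$. So the second formula is the
    first with $m_0=k_0(\cdot,z)$ and $\by=\mathbf{0}$.
\end{proof}

The case $m_0=0$ with $\bK$ invertible is Theorem~3.3 of \citet{BA}. Symmetry and
positivity enter our argument only to guarantee that the displayed inverses
exist.

\subsection{Illustrative Example}
Take $\mathcal{X}=\R$, $m_0=0$, $k_0(x,z)=xz$, $\bx=(1,-1)^\trans$,
$\by=(5,-3)^\trans$ and $(\gamma_0,\gamma_1)=(2,1)$. The matrix $\bK$ has rank
one. Running the recursions gives
\[
    m_1(x)=2x,\qquad k_1(x,z)=xz/2,\qquad m_2(x)=3x,\qquad k_2(x,z)=xz/4 .
\]
For $t=2$ the proof chooses $\ba=(\bK+\tfrac23\bI_2)^{-1}\by=(3,0)^\trans$, so
that $g(x)=3x$ and $\br=(2,0)^\trans$. The two steps subtract $\br/2$ and then
$\br$ from the coefficients, and the three expansions of $g$ are
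\[
    3x \;=\; 0+(x,-x)\begin{pmatrix}3\\0\end{pmatrix}
       \;=\; 2x+\tfrac12(x,-x)\begin{pmatrix}2\\0\end{pmatrix}
       \;=\; 3x+\tfrac14(x,-x)\begin{pmatrix}0\\0\end{pmatrix}.
\]

\section{Related Works}\label{sec:related}
We claim no novelty for the statement of Theorem~\ref{th:main}, which is known in
several forms. Here we compare the proofs.

\paragraph{Knowledge Distillation}
Distillation was popularized by \citet{Hinton}, and \citet{Mobahi} analysed
self-distillation for kernel regression through the spectrum of the kernel
matrix. The proof of \citet{BA} is also spectral. Their Lemma~3.2 computes
$\bK_t$, $k_t(x,\bx^\trans)$ and $m_t(\bx)$ in an eigenbasis of $\bK$. The
theorem then comes from telescoping sums, in which one divides by the
eigenvalues. Our proof has no counterpart to these computations.

\paragraph{Gaussian Processes and Data Assimilation}
The shortest earlier argument we know is Bayesian: the likelihoods
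$\exp(-\|\by-f(\bx)\|^2/(2\gamma_s))$, $s<t$, multiply to a likelihood of the same
form with precision $\gamma_{t-1}^-$. The equivalence is the basis of multiple
data assimilation \citep{ER}, and the derivation by factoring the likelihood
appears in \citet{Evensen}. See also \citet{CG} and \citet{Le} on sequential
versus batch conditioning.

This argument is very brief if one grants the Gaussian conditioning theorem,
which identifies \eqref{eq:mean}--\eqref{eq:cov} as the moments of a possibly
degenerate Gaussian law reweighted by the likelihood. All of the matrix algebra
is inside that theorem. Its usual proofs complete a square and invert a block
matrix, or use the independence of uncorrelated jointly Gaussian vectors. Our
proof replaces both that theorem and Bayes' rule by the substitution in
Lemma~\ref{lem:step}, and this is the sense in which it is simpler.

\paragraph{Kalman Filtering}
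Recursions \eqref{eq:mean}--\eqref{eq:cov} form a Kalman filter for a constant
state. In its information form, each step adds a term to the inverse covariance.
\citet[eqs.~(5) and (14)]{ILLS} use this to study repeated observations, and
\citet[Theorem~4.3]{FP} equate the filter with Tikhonov regularization by
completing squares. To obtain Theorem~\ref{th:main} this way, one converts the
mean and covariance updates into information form, sums, and converts back. The
joint covariance at the training and test inputs must be invertible, or else one
needs a limiting argument or a resolvent form of the update, obtained for
instance from the Woodbury identity \citep[Appendix]{DNR}. Our proof makes no
conversion and inverts only the matrices that appear in the recursions and in the
statement.

The two approaches are related as follows. When $\bK_t$ is invertible, the
coefficient in Lemma~\ref{lem:step} is $\ba=\bK_t^{-1}(g(\bx)-m_t(\bx))$, the
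gradient at $g(\bx)$ of the negative log-density of the current prior. The lemma
then says that the likelihood adds $-\br/\gamma_t$ to this gradient.

\paragraph{Kalman Smoothing}
The closest earlier idea is to write a smoothed estimate as the filtered mean
plus the filter covariance times an adjoint vector. It underlies the sweep method
of optimal control \citep{BH} and the Bryson--Frazier smoother \citep{Bierman}.
Our expansion of $g$ has this form, and Lemma~\ref{lem:step} can be read as the
adjoint recursion for a constant state, run forwards. Our contribution is to
observe that this relation, checked directly, proves the whole self-distillation
theorem. We are not aware of an earlier proof of the theorem along these lines.

\section{Conclusion}
A step of distribution-centric self-distillation shifts the coefficients of a
fixed function by $-\br/\gamma_t$. The noise precisions add because these shifts
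add. This gives the distilled mean, and the distilled covariance is the special
case with zero targets and a kernel function as prior mean.

\begin{thebibliography}{99}

\bibitem[Bierman(1973)]{Bierman}
G.~J. Bierman.
Fixed interval smoothing with discrete measurements.
\emph{International Journal of Control}, 18:65--75, 1973.

\bibitem[Borup and Andersen(2023)]{BA}
K.~Borup and L.~N. Andersen.
Self-distillation for Gaussian process regression and classification.
arXiv:2304.02641, 2023.

\bibitem[Bryson and Ho(1969)]{BH}
A.~E. Bryson and Y.-C. Ho.
\emph{Applied Optimal Control}. Blaisdell, 1969.

\bibitem[Chevalier and Ginsbourger(2012)]{CG}
C.~Chevalier and D.~Ginsbourger.
Corrected Kriging update formulae for batch-sequential data assimilation.
arXiv:1203.6452, 2012.

\bibitem[Del~Moral et~al.(2026)]{DNR}
P.~Del~Moral, B.~Nasri and B.~R\'emillard.
Fluctuations and long-time stability of multivariate ensemble Kalman filters.
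arXiv:2601.17392, 2026.

\bibitem[Emerick and Reynolds(2013)]{ER}
A.~A. Emerick and A.~C. Reynolds.
Ensemble smoother with multiple data assimilation.
\emph{Computers \& Geosciences}, 55:3--15, 2013.

\bibitem[Evensen(2018)]{Evensen}
G.~Evensen.
Analysis of iterative ensemble smoothers for solving inverse problems.
\emph{Computational Geosciences}, 22:885--908, 2018.

\bibitem[Furuya and Potthast(2021)]{FP}
T.~Furuya and R.~Potthast.
Inverse medium scattering problems with Kalman filter techniques I. Linear case.
arXiv:2110.08773, 2021.

\bibitem[Hinton et~al.(2015)]{Hinton}
G.~Hinton, O.~Vinyals and J.~Dean.
Distilling the knowledge in a neural network.
arXiv:1503.02531, 2015.

\bibitem[Iglesias et~al.(2015)]{ILLS}
M.~A. Iglesias, K.~Lin, S.~Lu and A.~M. Stuart.
Filter based methods for statistical linear inverse problems.
arXiv:1512.01955, 2015.

\bibitem[L\^e(2025)]{Le}
H.~V. L\^e.
Batch learning equals online learning in Bayesian supervised learning.
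arXiv:2510.16892, 2025.

\bibitem[Mobahi et~al.(2020)]{Mobahi}
H.~Mobahi, M.~Farajtabar and P.~L. Bartlett.
Self-distillation amplifies regularization in Hilbert space.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Rasmussen and Williams(2006)]{RW}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\end{thebibliography}

\end{document}
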